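# The price of censoring-free centers in clustering of censored data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gribkova's algorithm clusters vectors with one censored component by estimating the k-means centers of the uncensored distribution and then labelling the observations. We compare its population version with the best partition that can be formed from the censored observations. The vectors are bounded, the censoring is independent, and follow-up is complete with positive probability. The worst ratio of within-cluster variances is exactly 5 with covariates, over all k, and exactly 4 without covariates, for each k ≥ 2. We then consider all codebooks that do not depend on the censoring law. To be within a factor 1+ε of the best k-point codebook under every censoring law, such a codebook may need of the order of k/√ε points, for k ≥ 2. This number suffices in every dimension, up to a factor of order log³(2/ε). Without covariates the asymptotic constant is π/2, as ε → 0 with k ≥ ε⁻².

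**Key words:** Clustering, quantization, right censoring, approximation ratio, universal codebook.

**Short title:** The price of censoring-free centers.

## 1 Introduction

A k-means procedure returns a set of centers and a partition of the subjects. With complete data, the best centers give the best partition. This is no longer true when the data contain a censored lifetime, since a label can depend only on what has been observed.

Let $Z=(T,X)$, where $T$ is a lifetime and $X\in\mathbb R^d$ is a vector of covariates. Given a censoring time $C$, one observes
$$O=(\min(T,C),\ \mathbb 1_{T\le C},\ X).$$
[Gribkova, 2014] proposed a clustering algorithm in two steps. Step 1 estimates an optimal codebook of $Z$ by means of Kaplan-Meier weights. Step 2 attaches each censored subject to the center with the smallest estimated conditional expected squared distance. Her consistency theorem and exponential inequality concern the first step, while the partition is assessed by simulation.

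The attraction of this design is that the limiting centers do not depend on the censoring law. Two studies of one disease with different follow-up then aim at the same subtypes. We determine what this property costs, first for her algorithm and then for any method that shares it.

The distinction between the two goals is classical. The reduction of quantization from indirect observations to quantization of a conditional mean goes back to [Dobrushin and Tsybakov, 1962] and [Wolf and Ziv, 1970]. For uncertain data, [Cormode and McGregor, 2008] call the two goals unassigned and assigned clustering and give algorithms for each; see also [Lee et al., 2007]. For data missing completely at random, [Guan, 2026] gives separation conditions under which centers computed from incomplete data converge to the complete-data centers. [Harbuzova et al., 2026] study a single codebook serving many quadratic metrics, whereas ours must serve many observation schemes. To our knowledge, neither the exact ratios nor the codebook sizes obtained below were known.

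Section 2 defines the two distortions. Section 3 computes the worst-case performance of the two-step algorithm. Section 4 gives lower and upper bounds on the size of censoring-free codebooks. The longest proof is in Section 5.

## 2 Two distortions

Throughout, $Z$ is bounded with law $P$, $T>0$, and $\tau$ is the upper end of the support of $T$. The variable $C\ge 0$ has law $G$ and is independent of $Z$. We call $\mathbb P(C<\tau)$ the *level* of censoring and assume that it is less than 1. The level bounds the probability of censoring given $Z$. Under these assumptions $P$ is identifiable and no truncation is needed. In examples we leave the masses unnormalized, which does not affect ratios.

For a finite codebook $A$, write $|z-A|=\min_{a\in A}|z-a|$. The distortion targeted by Step 1 and its optimal value are
$$D(A)=\mathbb E|Z-A|^2,\qquad D_k=\min_{\#A\le k}D(A).$$
We denote a minimizer by $A^*$. Minimizers exist, and each cell of positive mass has its codepoint as its mean (see [Linder, 2002]).

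Put $\tilde Z=\mathbb E[Z\mid O]$ and $V=\mathbb E|Z-\tilde Z|^2$. Any function $a(O)$ satisfies $\mathbb E|Z-a(O)|^2=V+\mathbb E|\tilde Z-a(O)|^2$. The smallest error achievable with $A$ from the observations, and its optimal value, are therefore
$$L(A)=V+\mathbb E|\tilde Z-A|^2,\qquad L_k=\min_{\#A\le k}L(A).$$

A labelling $\ell(O)\in\{1,\dots,k\}$ has within-cluster variance $W(\ell)=\mathbb E|Z-\mathbb E[Z\mid\ell]|^2$, and $\min_\ell W(\ell)=L_k$. The *two-step labelling* selects a point of $A^*$ nearest to $\tilde Z$. It is the population version of Gribkova's algorithm. Its within-cluster variance $W^*$ satisfies
$$L_k\le W^*\le L(A^*).$$
If the level is at most $p$, the uncensored subjects form a measure at least $(1-p)P$, and $\tilde Z=Z$ for them. Hence
$$L_k\ge \max\{D_k,\ V+(1-p)D_k\}.\tag{1}$$

We also use censoring at a fixed time $y\ge0$. The σ-fields $\mathcal F_y=\sigma(X,\min(T,y),\mathbb 1_{T\le y})$ increase with $y$, so
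$$Z_y=(T_y,X)=\mathbb E[Z\mid\mathcal F_y]$$
is a martingale. Let $V^y$, $L^y(A)$ and $L_k^y$ be the quantities above for $C\equiv y$. Then $L_k^y\ge\max(D_k,V^y)$ and, by independence,
$$L(A)=\int L^y(A)\,dG(y),\qquad V=\int V^y\,dG(y).\tag{2}$$

## 3 Performance of the two-step algorithm

Theorems 1 and 2 give the worst value of $W^*/L_k$ in terms of the level and of the share $V/L_k$ of the optimal error that is due to unobserved lifetimes. Corollary 1 removes the second parameter. Proposition 1 transfers the examples to the algorithm run on a sample. All suprema are over models with $L_k>0$.

### 3.1 Lifetimes with covariates

**Theorem 1.** *If the level is at most $p$, then*
$$L(A^*)\le D_k+2V+2\sqrt{pD_kV}.\tag{3}$$
*Let $d\ge1$ and $0<\theta\le p<1$. Over all $k$ and all models with level at most $p$ and $V\le\theta L_k$,*
$$\sup W^*/L_k=1+2\theta+2\sqrt{p\theta}.$$
*Without restriction on $p$ and $\theta$, the supremum is 5.*

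The upper bound is the usual triangle inequality argument. The difficulty is to attain it with a globally optimal codebook. We certify optimality by a dual solution of the facility location program, as in [Jain and Vazirani, 2001].

*Proof.* We have $|\tilde Z-A^*|\le|Z-A^*|+|Z-\tilde Z|$. The last term vanishes unless $C<T$, and $\mathbb E[|Z-A^*|^2;C<T]\le pD_k$. Squaring and applying the Cauchy-Schwarz inequality gives (3). With (1), this proves the upper bounds. For the lower bound it is enough to take $d=1$.

**1. The configuration.** Put $h=\sqrt{\theta/p}\in(0,1]$ and $M=2(1-h^2)/h^2$. Fix $\zeta>0$ and an integer $\nu\ge3$, and let $k=2\nu$. For $i=1,\dots,\nu$, set $t_i=2(1+h)i$ and place

- two *side* atoms of mass 1 at $(t_i\pm1,0)$;
- a *central* atom of mass $M+\zeta$ at $(t_i,0)$;
- a *heavy* atom of mass $H$ at $(t_i,h)$.

We claim that, for large $H$, the unique optimal partition consists of the heavy singletons and the $\nu$ triples on the axis. Its cost is $2\nu$.

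**2. Optimality.** There are finitely many partitions, so we may compare their limiting costs as $H\to\infty$. The limit is infinite if two heavy atoms share a class. Otherwise the limiting centers are the heavy atoms and at most $\nu$ points $z_j$ of the axis.

First take $\zeta=0$. Let $w_v$ be the mass of a non-heavy atom $v$. Set $\alpha_v=1+h^2$ for side atoms and $\alpha_v=Mh^2=2-2h^2$ for central atoms. Then $\sum_v\alpha_v=4\nu$, and attaching $v$ to a heavy atom costs at least $\alpha_v$. The limiting cost is therefore at least
$$4\nu-\sum_j\Phi(z_j),\qquad\text{where}\quad \Phi(z)=\sum_v\big(\alpha_v-w_v|v-z|^2\big)_+ .$$

We show that $\Phi\le2$ on the axis. Extending the configuration periodically only increases $\Phi$. By symmetry, we may put a central atom at 0 and take $z=(t,0)$ with $0\le t\le1+h$. Central atoms contribute only at distance less than $h$, and side atoms only at distance less than $1+h$.

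If $t\ge h$, only the side atoms at $1$ and $1+2h$ can contribute. One of them gives at most $1+h^2\le2$. If both contribute, they give at most $2(1+h^2)-2h^2=2$.

If $t<h$, the contributions come from the central atom, the side atom at $1$, and possibly the side atom at $-1$. Without the last one,
$$\Phi=3-h^2-Mt^2-(t-1)^2\le3-h^2-\frac M{M+1}\le2,$$
because $M/(M+1)=2(1-h^2)/(2-h^2)\ge1-h^2$. With it, $\Phi=2-(M+2)t^2\le2$.

Every limiting cost is thus at least $2\nu$. When $\zeta>0$, equality forces every central atom to be a center. Each side atom must then go to its unique nearest center, which proves the claim. The argument is unchanged if side atoms are split into labelled halves, with $\alpha_v$ halved.

**3. Censoring.** For $i<\nu$, the side atoms at $t_i+1$ and $t_{i+1}-1$ lie at $b_i\pm h$, where $b_i=t_i+1+h$. Replace them by two *pairs*, indexed by $e=\pm1$. The pair $(i,e)$ consists of atoms of mass $1/2$ at the times $b_i+e\eta\pm h$. Move all covariates by at most $\eta$, so that two atoms have the same covariate exactly when they form a pair.

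For small $\eta>0$ the optimal partition is unchanged and still unique. Its non-heavy centers are $a_i=(t_i,O(\eta))$, and $D_k\to2\nu$ as $\eta\to0$.

Let $C=0$ with probability $p$ and $C=\tau+1$ otherwise. Outside the pairs, $X$ determines $Z$. A censored member of the pair $(i,e)$ has $\tilde Z=(b_i+e\eta,O(\eta))$, so
$$|\tilde Z-a_i|^2-|\tilde Z-a_{i+1}|^2=4(1+h)e\eta+O(\eta^2).$$
All other centers are farther away. This subject is thus attached to $a_i$ if $e=-1$ and to $a_{i+1}$ if $e=1$.

Let $\eta\to0$ and $1<i<\nu$. Besides its central atom, cluster $i$ has mass $1-p/2$ at each of $t_i\pm1$ and mass $p/2$ at each of $t_i\pm(1+2h)$. Hence
$$\liminf_{\eta\to0}W^*\ge2(\nu-2)(1+2ph+2ph^2).$$

For comparison, use the heavy atoms and the points $(b_i,0)$ as a codebook. Attach the pairs $(i,\pm1)$ to $(b_i,0)$, and every other atom to its nearest heavy atom. This rule depends only on $X$, and it gives
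$$\limsup_{\eta\to0}L_k\le2(\nu-1)h^2+\nu(M+\zeta)h^2+2(1+h^2)\le2\nu+2+\nu\zeta.$$
Finally, $V=2(\nu-1)ph^2=2(\nu-1)\theta\le\theta D_k\le\theta L_k$ for small $\eta$. Letting $\zeta\to0$ and $\nu\to\infty$ gives the stated supremum. Taking $\theta=p\to1$ gives 5. □

### 3.2 Lifetimes without covariates

Without covariates the term in $\sqrt\theta$ disappears.

**Theorem 2.** *Let $d=0$. Then $L(A^*)\le D_k+3V$. For each $k\ge2$ and $0<\theta\le p<1$, over all models with level at most $p$ and $V\le\theta L_k$,*
$$\sup W^*/L_k=1+3\theta.$$
*Without restriction on $p$ and $\theta$, the supremum is 4.*

*Proof.* By (2), it suffices to prove the inequality for $C\equiv y$. We may assume $w=\mathbb P(T>y)>0$. Translate the axis so that $\mathbb E[T\mid T>y]=0$. Put $r=|0-A^*|$ and $e=\mathbb E[|T-A^*|^2;T>y]$. Since $L^y(A^*)-D_k=V^y+wr^2-e$, we must show that
$$wr^2\le2V^y+e.\tag{4}$$
The cells of $A^*$ are intervals. If the tail $\{T>y\}$ is carried by one cell, then $e\ge wr^2$ and (4) holds.

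Otherwise, let $w_0$ and $u$ be the mass and the mean of the tail within the lowest cell that it charges. The other cells that it charges lie entirely above $y$. Denote their masses by $w_j$ and their means, which are their codepoints, by $a_j$. Moving one such $a_j$ to 0 and attaching the whole tail to it cannot improve on $A^*$. Hence $e\le V^y$.

With $Q=\sum_{j\geq 1} w_ja_j^2$, we have
$$V^y\ge w_0u^2+Q,\qquad e\ge w_0(r-|u|)_+^2,\qquad Q\ge(w-w_0)r^2,\qquad Q\ge rw_0|u|.$$
The last inequality uses $|a_j|\ge r$ and $\sum_{j\geq 1} w_ja_j=-w_0u$. It follows that
$$\tfrac53V^y+\tfrac43e\ge(w-w_0)r^2+w_0\left[\tfrac53u^2+\tfrac23r|u|+\tfrac43(r-|u|)_+^2\right].$$
The bracket equals $r^2+(3|u|-r)^2/3$ if $|u|\le r$, and exceeds $r^2$ otherwise. The right side is thus at least $wr^2$. The left side is at most $2V^y+e$ because $e\le V^y$. This proves (4).

For sharpness, put masses $H,3,1$ at the times $1,3,7$, and $k-2$ further atoms of mass $H$ in $(0,1)$. Let $C=2$ with probability $p'<\theta$ and $C=8$ otherwise. For large $H$, the unique optimal partition merges 1 and 3 at cost $12H/(H+3)$, whereas merging 3 and 7 costs 12.

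A censored subject has $\tilde Z=4$, which is closer to the center of $\{1,3\}$ than to 7. Thus $W^*\to12+36p'$ as $H\to\infty$. The partition merging 3 and 7 is observable, so $D_k\le L_k\le12$. Also $V=12p'\le\theta L_k$ for large $H$. It remains to let $p'\uparrow\theta$. □

### 3.3 Level of censoring

For fixed $d\ge1$, let $\rho(p)$ be the supremum of $W^*/L_k$ over all $k$ and all models with level at most $p$.

**Corollary 1.** *We have $\rho(p)=1+4p$ for $1/2\le p<1$, and*
$$\max(2,\,1+4p)\le\rho(p)\le2+\frac p{1-p}\qquad\text{for }0<p<1/2.$$
*In particular, $\rho(p)\to2$ as $p\to0$. Moreover, for every $p\in(0,1)$, $d\ge0$ and $K\ge3$, there are models of level $p$ in which the two-step labelling with $K$ centers has $W^*/L_3$ larger than any given number below 2.*

*Proof.* For $p\ge1/2$, insert $2\sqrt{pD_kV}\le pD_k+V$ in (3). This gives
$$L(A^*)\le3[V+(1-p)D_k]+(4p-2)D_k.$$
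For $p<1/2$, use $2\sqrt{pD_kV}\le(1-p)D_k+pV/(1-p)$ instead, which gives
$$L(A^*)\le\Big(2+\frac p{1-p}\Big)[V+(1-p)D_k].$$
The upper bounds follow from (1). Theorem 1 with $\theta=p$ gives $\rho(p)\ge1+4p$.

The last assertion, with $K=3$, also gives $\rho(p)\ge2$. To prove it, take $X$ constant and measure time from an origin inside $(0,\infty)$. Put mass $H\ge3$ at each of $0,-\eta,\dots,-(K-2)\eta$, mass $1+3\eta$ at $\eta$, and mass 1 at 2. Let $C=\eta/2$ with probability $p$ and $C=3$ otherwise.

For small $\eta$, the unique optimal partition into $K$ classes merges 0 and $\eta$. The censored subjects have conditional mean $m=(2+\eta+3\eta^2)/(2+3\eta)<1$, so they join this class. Hence $W^*\ge4pH/(H+p)$. On the other hand, $L_3\le L(\{0,m,2\})\to2p$ as $\eta\to0$. Now let $H\to\infty$. □

### 3.4 The algorithm on a sample

Call a model *regular* if $P$ and $G$ have finite supports, $T$ and $C$ have no common atom, the optimal partition of the atoms of $P$ is unique, and each value of $\tilde Z$ has a unique nearest point in $A^*$. All the examples above are regular.

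**Proposition 1.** *In a regular model, run Gribkova's algorithm without truncation on $n$ independent observations. Suppose that Step 1 returns a global minimizer of the weighted distortion. Suppose that Step 2 uses a bandwidth tending to zero and a kernel that is positive at 0 and vanishes at infinity. Then the within-cluster sum of squares of $Z_1,\dots,Z_n$, divided by $n$, converges almost surely to $W^*$. Another labelling computed from the same observations achieves the limit $L_k$.*

*Proof.* The total Kaplan-Meier weight of each atom of $P$ converges almost surely to its probability ([Stute, 1993]). Step 1 therefore eventually selects the optimal partition of the atoms, and its centers converge to $A^*$.

In Step 2, the relative kernel weight of the covariates different from $X_i$ tends to zero. The estimated squared distances thus converge to $\mathbb E[|Z-a|^2\mid O=O_i]$, $a\in A^*$. Since $O$ has finitely many values and there are no ties, all labels eventually agree with the two-step labelling. The strong law gives the first assertion.

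The same weights estimate each value of $\tilde Z$ consistently. For each of the finitely many labellings $\ell$, the empirical within-cluster variance of these estimates tends to $W(\ell)-V$. A labelling that minimizes it eventually has $W(\ell)=L_k$. □

## 4 Codebooks that do not depend on the censoring law

By Corollary 1, giving Step 1 more centers never yields a guarantee below 2. We now allow any rule that chooses the centers from $P$ alone.

Let $K_d(k,\varepsilon)$ be the least $K$ with the following property. For each bounded $P$ on $(0,\infty)\times\mathbb R^d$, some codebook $A$ with at most $K$ points satisfies
$$L(A)\le(1+\varepsilon)L_k\quad\text{for every }G\text{ of level less than }1.\tag{5}$$
Since $L$ is continuous in the codepoints, a lower bound on $K_d$ applies to the limiting distortion of every procedure whose centers converge to a limit not depending on $G$.

Condition (5) is equivalent to
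$$L^y(A)\le(1+\varepsilon)L_k^y\quad\text{for every }y\geq 0.\tag{6}$$
Indeed, (6) implies (5) by (2). For the converse, take $G=p\delta_y+(1-p)\delta_\tau$ and let $p\to1$.

Projecting $A$ onto the convex hull of the support of $P$ does not increase $L^y(A)$. The $K$-tuples in this hull form a compact set, on which each $y$ imposes a closed condition. To bound $K_d$ from above, it therefore suffices to obtain (6) on an arbitrary **finite** set $\mathcal Y$ of times, with a size bound independent of $\mathcal Y$.

### 4.1 Lower bound

For $0<\varepsilon\le1$, put
$$N(\varepsilon)=\left\lceil\frac{\pi}{2\arctan\sqrt\varepsilon}\right\rceil\ge\frac\pi{2\sqrt\varepsilon}.$$

**Lemma 1.** *The smallest set $B\subset[0,1]$ such that $|u-B|^2\le\varepsilon u(1-u)$ for all $u\in[0,1]$ has $N(\varepsilon)$ points.*

*Proof.* Let $\psi=\arctan\sqrt\varepsilon$. Write $u=(1-\cos\varphi)/2$ with $\varphi\in[0,\pi]$, and write $b\in[0,1]$ as $b=(1-\cos\omega/\cos\psi)/2$ with $\omega\in[\psi,\pi-\psi]$. The inequality $(u-b)^2\le\varepsilon u(1-u)$ becomes
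$$\cos(\varphi+\psi)\le\cos\omega\le\cos(\varphi-\psi).$$
In these ranges it is equivalent to $|\varphi-\omega|\le\psi$. The problem is thus to cover $[0,\pi]$ by subintervals of length $2\psi$. □

**Theorem 3.** *For all $d\ge0$, $k\ge2$ and $0<\varepsilon\le1$,*
$$K_d(k,\varepsilon)\ge(k-1)(N(\varepsilon)-1)+1.$$
*In particular, any guarantee below 2 requires at least $2k-1$ centers.*

*Proof.* Take $X=0$. For small $\beta>0$, spread mass $\beta^j$ uniformly over the block $[j,j+\beta^k]$, for $j=1,\dots,k$. Let $A_\beta$ satisfy (6) with at most $K$ points. After projection, $A_\beta\subset[1,k+1]$. Along a sequence $\beta\to0$, it converges to a set $A$ with at most $K$ points.

Fix $j<k$ and $u\in(0,1)$. Choose $y$ in the $j$-th block so that the mass of this block above $y$ is $\beta^{j+1}(1-u)/u$. The tail $\{T>y\}$ has mass $w\sim\beta^{j+1}/u$, and its conditional law tends to $(1-u)\delta_j+u\delta_{j+1}$. Its mean $m$ tends to $j+u$, and $V^y=w\,(u(1-u)+o(1))$.

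The codebook $\{1,\dots,j,m\}$ shows that $L_k^y\le V^y+O(\beta^{2k})=V^y+o(w)$. Since $L^y(A_\beta)\ge V^y+w|m-A_\beta|^2$, condition (6) gives in the limit
$$|j+u-A|^2\le\varepsilon u(1-u).$$
Letting $u\to0$ and $u\to1$ shows that $A$ contains $1,\dots,k$. By Lemma 1, each interval $[j,j+1]$ then contains at least $N(\varepsilon)$ points of $A$. □

### 4.2 Upper bounds

Theorem 4 shows that the order of this bound is correct in every dimension, up to logarithms. Theorem 5 shows that its constant is correct without covariates. Below, $\Gamma$ denotes a universal constant.

**Theorem 4.** *For all $d\ge0$, $k\ge1$ and $0<\varepsilon\le1$,*
$$K_d(k,\varepsilon)\le\Gamma\,\frac{k}{\sqrt\varepsilon}\,\log^3\frac2\varepsilon.$$

The proof is given in Section 5. It extends the halving argument in the first part of the next proof.

**Theorem 5.** *For $k\ge2$ and $0<\varepsilon\le1/4$,*
$$K_0(k,\varepsilon)\le\frac{\pi k}{2\sqrt\varepsilon}+\Gamma\Big(k\log\frac1\varepsilon+\varepsilon^{-5/2}\Big).$$
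*Consequently, $K_0(k,\varepsilon)\sim\pi k/(2\sqrt\varepsilon)$ as $\varepsilon\to0$, uniformly in $k\ge\varepsilon^{-2}$.*

*Proof.* Put $\lambda=\varepsilon^2D_k/9$ and $\eta=(\sqrt\varepsilon-\varepsilon)^2$.

**1. Uncensored subjects.** Let $U_y$ be the minimum of $\mathbb E[|T-A|^2;T\le y]$ over $k$-point codebooks. For a codebook $B$, put
$$R(y)=\mathbb E[|T-B|^2;T\le y]-U_y.$$
For $B=A^*$ we have $R\le D_k$. Suppose that $R\le r$ on $\mathcal Y$. Take the first $y\in\mathcal Y$ with $R(y)>r/2$, if there is one, and add to $B$ a codebook attaining $U_y$. This lowers $R(y')$ by more than $r/2$ for every $y'\ge y$. Hence now $R\le r/2$ on all of $\mathcal Y$. After $O(\log(1/\varepsilon))$ steps we have $R\le\lambda$, with $\#B=O(k\log(1/\varepsilon))$.

**2. Censored subjects.** Some integer $j\in[k,k+9/\varepsilon^2]$ satisfies $D_j-D_{j+1}\le\lambda$. Let $q$ be an optimal $j$-point quantizer. Form $B'$ from its codepoints by placing, between each two consecutive ones, an affine copy of the set of Lemma 1 with parameter $\eta$.

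Fix $y$ with $w=\mathbb P(T>y)>0$, and work conditionally on $T>y$. Let $m$ and $m'$ be the means of $T$ and $q(T)$. Let $\bar q$ be the mean of $T$ given its cell. Then $\bar q=q(T)$ except in the cell cut by $y$. Adding the value of $\bar q$ on that cell as a codepoint shows that $w\,\mathbb E[(\bar q-q(T))^2\mid T>y]\le\lambda$. If $\sigma^2$ is the conditional variance of $q(T)$, it follows that
$$\sqrt w\,|m-m'|\le\sqrt\lambda,\qquad\sqrt w\,\sigma\le\sqrt{V^y}+\sqrt\lambda.$$
Either $m'$ is a codepoint, or it lies between consecutive codepoints $a<a'$. In the second case $(q(T)-a)(q(T)-a')\ge0$, so $(m'-a)(a'-m')\le\sigma^2$. In both cases $|m'-B'|\le\sqrt\eta\,\sigma$, and
$$\sqrt w\,|m-B'|\le\sqrt{\eta V^y}+2\sqrt\lambda\le(\sqrt\varepsilon-\varepsilon/3)\sqrt{L_k^y}.$$

**3. Conclusion.** Since $U_y+V^y\le L_k^y$,
$$L^y(B\cup B')\le\big[1+\varepsilon^2/9+(\sqrt\varepsilon-\varepsilon/3)^2\big]L_k^y\le(1+\varepsilon)L_k^y.$$
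Finally, $\#B'\le(k+9/\varepsilon^2)N(\eta)$ and $N(\eta)=\pi/(2\sqrt\varepsilon)+O(1)$. The asymptotic statement follows from Theorem 3. □

**Remark.** Theorems 4 and 5 are existence results for population codebooks. We do not address their estimation or computation. We also leave open the exact value of $\rho(p)$ for $p<1/2$, and whether Theorem 4 needs a logarithmic factor.

## 5 Proof of Theorem 4

Let $0<\varepsilon\le1/8$. We construct a codebook of the required size with ratio at most $1+108\varepsilon$ on $\mathcal Y$. Replacing $\varepsilon$ by $\varepsilon/108$ then proves the theorem.

For each $y\in\mathcal Y$, choose a codebook $A^y$ attaining $L_k^y$. Let $a^y=(t^y,x^y)$ be its point nearest to $Z_y$. Then $a^y$ is $\mathcal F_y$-measurable and
$$L_k^y=\mathbb E|Z-a^y|^2=V^y+\mathbb E|X-x^y|^2+\mathbb E(T_y-t^y)_+^2+\mathbb E(t^y-T_y)_+^2.\tag{7}$$
We match the last three terms with three separate sets, and then combine these sets into one codebook.

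Write $z=(t,x)$ and $c=(t_c,x_c)$. For a nonempty finite set $S$ and $0<\kappa\le1$, define
$$B^\pm_{S,\kappa}(z)=\min_{c\in S}\Big\{\big(\pm(t-t_c)\big)_+^2+\kappa|z-c|^2\Big\}.$$
These functions do not increase when $S$ grows or $\kappa$ decreases.

**1. One-sided gains persist.** The gain from a new center can vanish as the censoring time increases. The next lemma shows that a gain in $B^+$ almost entirely survives. By reflection, the same holds for $B^-$.

**Lemma 2.** *Let $\kappa'=\kappa\varepsilon^3/16$. Let $z=(m,x)$ and $a$ be points, and let $U=(T',x)$, where $T'$ has mean $m$ and variance $\sigma^2$. Put $s^2=\sigma^2+|z-S|^2+|z-a|^2$. Then*
$$\mathbb E\big[B^+_{S,\kappa}(U)-B^+_{S\cup\{a\},\kappa'}(U)\big]\ge B^+_{S,\kappa'}(z)-(m-t_a)_+^2-7\varepsilon s^2.$$

*Proof.* The integrand is nonnegative, so the case $s=0$ is immediate. For $s>0$, put $\Lambda=4s/(\varepsilon\sqrt\kappa)$. Let $t^*$ be the largest time coordinate among the points of $S$ within distance $\Lambda$ of $z$. These include the nearest point, so $t^*\ge m-s$. Since $\kappa'\Lambda^2=\varepsilon s^2$,
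$$B^+_{S,\kappa'}(z)\le(m-t^*)_+^2+\varepsilon s^2.\tag{8}$$
This proves the lemma if $t_a\le t^*$. Otherwise, the function
$$\phi(t)=(t-t^*)_+^2-(t-t_a)_+^2$$
is convex, has Lipschitz constant $2(t_a-t^*)\le4s$, and satisfies $\phi(m)\le s^2$.

Consider the event $E=\{|T'-m|\le s/\varepsilon\}$. On $E$, every $c\in S$ with $|z-c|>\Lambda$ satisfies
$$\kappa|U-c|^2\ge\kappa\Lambda^2/4=4s^2/\varepsilon^2\ge(T'-t^*)_+^2.$$
All other points of $S$ have $t_c\le t^*$. Thus $B^+_{S,\kappa}(U)\ge(T'-t^*)_+^2$ on $E$. Also $\kappa'|U-a|^2\le\varepsilon s^2$ on $E$. The integrand is therefore at least $\phi(T')-\varepsilon s^2$ on $E$.

Since $\sigma\le s$, Chebyshev's inequality gives
$$\mathbb E[\phi(T');E^c]\le s^2\,\mathbb P(E^c)+4s\,\mathbb E[|T'-m|;E^c]\le5\varepsilon s^2.$$
By Jensen's inequality, the expectation in the lemma is at least $\phi(m)-6\varepsilon s^2$. We conclude by (8). □

**2. Halving the one-sided error.** Define
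$$R_{S,\kappa}(y)=\mathbb EB^+_{S,\kappa}(Z_y)-\mathbb E(T_y-t^y)_+^2-35\varepsilon L_k^y.$$
Let $S\supset A^*$ and $y'\ge y$. Apply Lemma 2 conditionally on $\mathcal F_y$, with $z=Z_y$, $U=Z_{y'}$ and $a=a^y$. Here
$$\mathbb Es^2\le V^y+\mathbb E|Z_y-a^y|^2+\big(\sqrt{V^y}+\sqrt{D_k}\big)^2\le5L_k^y.$$
Consequently,
$$R_{S,\kappa}(y')-R_{S\cup A^y,\kappa'}(y')\ge R_{S,\kappa'}(y)\qquad(y'\ge y).\tag{9}$$

Put $\kappa_i=(\varepsilon^3/16)^i$. To start the induction, apply Lemma 2 in the same way with $S=A^*$, $\kappa=1$, $U=Z$ and $a=z=Z_y$. The bound on $\mathbb Es^2$ still holds, and $\mathbb EB^+_{A^*,1}(Z)\le2D_k$. Hence $R_{A^*,\kappa_1}\le2D_k$ on $\mathcal Y$.

Suppose that $R_{S,\kappa_i}\le r$ on $\mathcal Y$. Take the first $y\in\mathcal Y$ with $R_{S,\kappa_{i+1}}(y)>r/2$, if there is one, and add $A^y$ to $S$. The new set satisfies $R_{S,\kappa_{i+1}}\le r/2$ on $\mathcal Y$. This follows from (9) at the times $y'\ge y$, and from monotonicity at the earlier times.

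Perform $J=\lceil\log_2(2/\varepsilon)\rceil$ such steps, and fix $\kappa=\kappa_{J+1}$ from now on. The bound on $R$ is then at most $\varepsilon D_k\le\varepsilon L_k^y$. The same construction applies to $B^-$. We obtain sets $S^+$ and $S^-$, with at most $(J+1)k$ points each, such that
$$\mathbb EB^\pm_{S^\pm,\kappa}(Z_y)\le\mathbb E\big(\pm(T_y-t^y)\big)_+^2+36\varepsilon L_k^y\qquad(y\in\mathcal Y).\tag{10}$$

**3. Combining coordinates.** The next lemma allows a point to use the covariates of one center and the time coordinate of another. It relies on a hierarchy of separated subsets, a standard tool in metric geometry (see [Har-Peled and Mendel, 2006]).

**Lemma 3.** *Let $S$ be a nonempty finite set and $0<\kappa\le\varepsilon/2$. There is a set $A$ with $\#A\le\Gamma\,\#S\,\varepsilon^{-1/2}\log(1/\kappa)$ such that, for all $z=(t,x)$ and all $c\in S$,*
$$|z-A|^2\le|x-x_c|^2+9\varepsilon|z-c|^2+B^+_{S,\kappa}(z)+B^-_{S,\kappa}(z).$$

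*Proof.* For $j\in\mathbb Z$, choose a maximal subset $S_j\subset S$ whose pairwise distances exceed $\varepsilon2^j$. Working from coarse to fine scales, we can arrange that $S_{j+1}\subset S_j$. Every point of $S$ is within $\varepsilon2^j$ of $S_j$.

Call $(b,j)$ *active* if $b\in S_j$ and another point of $S_j$, called a neighbor, lies within $2^{j+1}/\kappa$ of $b$. Let $A$ consist of $S$ and of the grids
$$\big\{(t_b+i\sqrt\varepsilon\,2^j,\ x_b):\ i\in\mathbb Z,\ |i|\le2/\sqrt\varepsilon\big\},\qquad(b,j)\text{ active}.$$

To count the active pairs, put $q=\lceil\log_2(4/(\varepsilon\kappa))\rceil$. The points of $S_{j+q}$ are more than $2^{j+2}/\kappa$ apart. If $(b,j)$ is active and $b\in S_{j+q}$, then $b$ has a neighbor in $S_j\setminus S_{j+q}$, and two such points $b$ cannot share a neighbor. So at most $2(\#S_j-\#S_{j+q})$ pairs are active at scale $j$. Summing over $j$ gives at most $2q\,\#S$ active pairs, which proves the size bound.

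For the inequality, assume by symmetry that $t\ge t_c$. Let $c'$ attain $B^+_{S,\kappa}(z)$. Put $u=\min(t,\max(t_c,t_{c'}))$ and $g=u-t_c$. Then
$$0\le t-u\le(t-t_{c'})_+,\qquad0\le g\le\min(t-t_c,\ |c-c'|).$$

Suppose first that $g\le\kappa|c-c'|$. Then $g^2/\varepsilon\le\kappa|z-c|^2+\kappa|z-c'|^2$, and
$$(t-t_c)^2\le(t-u)^2+2g(t-t_c)\le(t-u)^2+\varepsilon|z-c|^2+g^2/\varepsilon\le B^+_{S,\kappa}(z)+2\varepsilon|z-c|^2.$$
The point $c\in A$ gives the inequality.

Otherwise $g>0$. Choose $j$ with $2^{j-1}<g\le2^j$, and choose $b,b'\in S_j$ within $\varepsilon2^j$ of $c,c'$ respectively. Since $2^{j-1}<|c-c'|<2^j/\kappa$ and $\varepsilon\le1/8$, we have $0<|b-b'|\le2^{j+1}/\kappa$. Thus $(b,j)$ is active.

Moreover, $|u-t_b|\le(1+\varepsilon)2^j\le(2-\sqrt\varepsilon)2^j$. The grid of $(b,j)$ therefore contains a point $(u',x_b)$ with $u\le u'\le u+\sqrt\varepsilon\,2^j$. Using $2^j<2|z-c|$, we get
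$$(t-u')^2\le(t-u)^2+4\varepsilon|z-c|^2,$$
$$|x-x_b|^2\le\big(|x-x_c|+2\varepsilon|z-c|\big)^2\le|x-x_c|^2+5\varepsilon|z-c|^2.$$
Adding these inequalities completes the proof. □

**4. The codebook.** Choose a set $S^0$ of at most $k$ points minimizing
$$\mathbb E\min_{c\in S^0}\big\{|X-x_c|^2+18\varepsilon|Z-c|^2\big\}.$$
After rescaling the coordinates, this is an ordinary quantization problem. Let $c=c(Z)$ attain the inner minimum. Comparison with $A^y$ gives
$$\mathbb E|X-x_c|^2+18\varepsilon\,\mathbb E|Z-c|^2\le\mathbb E|X-x^y|^2+18\varepsilon L_k^y.\tag{11}$$

Let $A$ be the set given by Lemma 3 for $S=S^0\cup S^+\cup S^-$. Apply its inequality with $z=Z_y$ and $c=c(Z)$, and use $|Z_y-c|^2\le2|Z-c|^2+2|Z-Z_y|^2$. By (10) and (11),
$$\mathbb E|Z_y-A|^2\le\mathbb E|X-x^y|^2+\mathbb E(T_y-t^y)^2+18\varepsilon V^y+90\varepsilon L_k^y.$$
By (7), it follows that $L^y(A)\le(1+108\varepsilon)L_k^y$ for all $y\in\mathcal Y$.

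Finally, $\#S=O(k\log(1/\varepsilon))$ and $\log(1/\kappa)=O(\log^2(1/\varepsilon))$. Hence $\#A=O(k\varepsilon^{-1/2}\log^3(1/\varepsilon))$, with a constant independent of $d$, $P$ and $\mathcal Y$. □
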